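# Additive estimation of the marginal expected shortfall: how far beyond the sample a crisis loss can be allocated

Claude

*Autonomous unpublished manuscript*

**Summary.** The marginal expected shortfall (MES), $E\{X|Y>Q_Y(1-p)\}$, divides the crisis loss of a financial system among its members because it is additive in the loss $X$. Estimators that extrapolate with a firm-specific tail index are not additive. We determine when additivity and extrapolation can be combined. The $n$ observations are independent and identically distributed, $p=O(1/n)$, and the MES of each firm is proportional to $p^{-\gamma}$ up to a relative error $O(p^{\rho})$, with a matching bound on the conditional second moment. Let $\rho$ be known, let $\gamma$ range over a known compact subinterval of $(0,\frac12)$ and let $p=n^{-K+o(1)}$. We find an explicit horizon $K^*>1$. Beyond it no additive estimator is consistent throughout the model. Below it we construct an additive estimator and show that the explicit exponent of its rate is optimal. The same horizon and exponent govern uniform estimation, by arbitrary estimators, over all finite sums of such losses. If $\gamma\in(0,\frac12)$ and $\rho>0$ are unrestricted, a consistent additive estimator exists if and only if $p=n^{-1+o(1)}$. We also find the optimal exponents for subadditive and for superadditive estimators.

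*Keywords*: Capital allocation; Conditional tail expectation; Extreme values; Minimax rate; Potential theory

## 1. Introduction

Let $X$ be the loss of a financial institution and $Y$ the loss of the system, with quantile function $Q_Y$. The marginal expected shortfall (MES) is
$$\theta_p(X)=E\{X|Y>Q_Y(1-p)\}.$$
Its role in systemic risk measurement (Acharya *et al.*, 2017) rests on the identity $\theta_p(X+X')=\theta_p(X)+\theta_p(X')$. The contributions of the firms add up to the expected shortfall of the system, and a charge proportional to the MES cannot be changed by merging or splitting firms. This is one of the axioms for capital allocation in Kalkbrener (2005).

Charges, however, are computed from estimates, and the crises of interest have probability $p=O(1/n)$, where $n$ is the sample size. For this range Cai *et al.* (2015) multiplied the empirical MES at a level $k/n$ by $\{k/(np)\}^{\hat\gamma}$, where $\hat\gamma$ estimates the extreme value index of the firm. They proved asymptotic normality for indices in $(0,\frac12)$. Since each firm has its own $\hat\gamma$, these estimates do not add up. In Section 3 we exhibit two firms whose merger asymptotically erases the charge of the riskier one.

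We ask whether any estimator can both extrapolate and add up when the indices differ between firms. We assume independent and identically distributed data and conditions (a) and (b) below, which are weaker than those of Cai *et al.* (2015). There are three results.

First, let the indices lie in a known compact subinterval of $(0,\frac12)$, let the second-order exponent be known and let $p=n^{-K+o(1)}$. Consistent additive estimation is possible for $K<K^*$ and impossible for $K>K^*$. Both $K^*$ and the optimal exponent of the rate are given by explicit integrals. The optimal estimator is a fixed signed combination of empirical MESs and uses no estimate of a tail index. If a firm may hold any finite sum of losses from the model, then no estimator, additive or not, has a better horizon or exponent uniformly.

Second, the setting emphasized by Cai *et al.* (2015), with all indices in $(0,\frac12)$ and $p$ of order $1/n$, lies exactly on the boundary. One additive estimator is consistent throughout it. None remains so if the interval of indices is extended beyond $\frac12$, or if $p$ is reduced by a power of $n$.

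Third, in the setting of the first result, the two halves of additivity have different costs. Removing the gain from splitting a firm leaves the optimal exponent unchanged. Removing the gain from merging lowers it. Removing both lowers it further.

Extreme MES estimation has been extended to asymptotic independence by Das and Fasen-Hartmann (2018) and Cai and Musta (2020), and to time series by Davison *et al.* (2023), with estimators that are not additive. The closest earlier work is Padoan *et al.* (2023). Their estimator is additive, but it assumes tail-equivalent components, so that a common index can be read off from $Y$. The idea of imposing financial axioms on the estimator itself is developed by Bielecki *et al.* (2020) and Aichele *et al.* (2025), whose subject is not extrapolation.

Our methods have several precedents. Efron and Thisted (1976) used signed weights and linear programming to extrapolate species counts. The duality between linear estimators and two-point lower bounds over convex models is classical (Donoho, 1994), and Polyanskiy and Wu (2019) combined it with complex analysis. Rates determined by the critical value of a potential occur in Fuchs (1978), and placing zeros according to a limiting measure is standard in weighted approximation (Saff and Totik, 1997). Brown and Grabovsky (2024) solved a related deterministic extrapolation problem for mixtures of decaying exponentials.

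Section 2 states the results and Section 3 illustrates them. All proofs are in Appendix A.

## 2. Main results

Let $Y$ have a continuous distribution function $F_2$. Put $V=1-F_2(Y)$, so that $\theta_u=\theta_u(X)=E(X|V\le u)$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Throughout, $p=p(n)$ satisfies $np=O(1)$.

We assume that there are $c>0$, $\gamma\in(0,\frac12)$, $\rho>0$ and $M<\infty$ such that, for all $u\in(0,1]$,

(a) $|\theta_u-cu^{-\gamma}|\le Mc\,u^{\rho-\gamma}$;

(b) $E(X^2|V\le u)\le M^2c^2u^{-2\gamma}$.

These conditions allow negative losses and asymptotic independence. For example, they hold for $X=V^{-\gamma}Z$ whenever $Z$ is independent of $V$ with positive mean and finite variance.

They also cover the model of Cai *et al.* (2015). There $X$ has a continuous distribution function $F_1$ with tail quantile function $U_1$ and, as $t\to\infty$,
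$$\sup_{x>0,\ 1/2\le y\le2}\frac{|tP\{1-F_1(X)<x/t,\,V<y/t\}-R(x,y)|}{x^{\beta_0}\wedge1}=O(t^{\tau}),\tag{1}$$
$$\sup_{x>1}|x^{-\gamma}U_1(tx)/U_1(t)-1|=O\{A(t)\}.\tag{2}$$
Here $R$ is the tail copula, $\beta_0>\gamma$, $\tau<0$, and $A$ is regularly varying with index $\rho_1<0$.

*Proposition 1.* Suppose that conditions (1) and (2) hold with $\gamma\in(0,\frac12)$. If $X>0$, then conditions (a) and (b) hold for every $\rho<\min(|\tau|,|\rho_1|)$. If $X$ is real and $E|\min(X,0)|^{1/\gamma}<\infty$, they hold for every $\rho<\min\{(1-\gamma)|\tau|,|\rho_1|\}$.

An estimator is a measurable function $T=T_n(\mathbf x,\mathbf y)$ on $\mathbb R^n\times\mathbb R^n$. We write $T(X)$ for its value at the sample. It is *additive* if
$$T(\mathbf x+\mathbf x',\mathbf y)=T(\mathbf x,\mathbf y)+T(\mathbf x',\mathbf y)\quad\text{for all }\mathbf x,\mathbf x',\mathbf y.\tag{3}$$
It is *split-proof* if equation (3) holds with '$\le$', and *merger-proof* if it holds with '$\ge$'. A measurable additive function is linear, so the additive estimators are those of the form $\sum_ic_i(Y_1,\dots,Y_n)X_i$.

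Additivity is forced if the charges must add up to a total depending only on $\mathbf y$, however the system is divided. To see this, compare the divisions $(\mathbf x,\mathbf x',\mathbf y-\mathbf x-\mathbf x')$ and $(\mathbf x+\mathbf x',\mathbf y-\mathbf x-\mathbf x')$. A rule that uses the data of all firms also has the form $T(\mathbf x,\mathbf y)$, provided that the charge of a firm is unaffected by mergers among the others.

We say that $T$ *has exponent* $s\ge0$ if
$$n^{s}\{T(X)/\theta_p-1\}\xrightarrow{\mathrm P}0 .$$
Thus exponent 0 means consistency.

### 2.1. Index in a known interval

Fix $0<\gamma_-<\gamma_+<\frac12$, $\rho>0$ and $M\ge3(1-2\gamma_+)^{-1/2}$, and write $\Delta=\gamma_+-\gamma_-$. Let $\mathcal F$ be the class of distributions that satisfy conditions (a) and (b) for some $c>0$ and $\gamma\in[\gamma_-,\gamma_+]$.

Let $\mathcal S\supset\mathcal F$ be the class of distributions of $(X^{(1)}+\dots+X^{(N)},Y)$, where each $(X^{(l)},Y)$ has a distribution in $\mathcal F$. The number $N$ and the dependence between the summands are arbitrary. We assume that
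$$\log(1/p)/\log(n)\to K\in[1,\infty).\tag{4}$$

Our building blocks are the empirical MESs
$$\hat\theta_{j/n}=\frac1j\sum_{i=1}^nX_i\,I(Y_i>Y_{n-j,n}),\qquad j=1,\dots,n-1,$$
where $Y_{1,n}\le\dots\le Y_{n,n}$ are the order statistics. The relative error of $\hat\theta_u$ as an estimator of $cu^{-\gamma}$ is at most of order
$$\omega(u)=u^{\rho}+(nu)^{-1/2}.$$
We look for one combination that reproduces all the admissible powers at once. Let $w\in\mathbb R^{n-1}$ minimize the convex function
$$L(w)=\max_{0\le x\le\Delta}\Big|\sum_jw_j\Big(\frac{np}j\Big)^{x}-1\Big|+\sum_j|w_j|\,\omega(j/n),$$
and denote the minimum by $\varepsilon_n$. The weights do not depend on the data, and
$$\tilde\theta_p=\sum_{j=1}^{n-1}w_j\Big(\frac j{np}\Big)^{\gamma_-}\hat\theta_{j/n}\tag{5}$$
is additive.

*Proposition 2.* There is a $C$, depending only on $M$, $\rho$ and $\sup_nnp$, such that, whenever $Mp^\rho\le\frac12$,
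$$\sup_{\mathcal S}E|\tilde\theta_p/\theta_p-1|\le C(\varepsilon_n+p^\rho).$$

To describe the size of $\varepsilon_n$, put
$$r=\frac{\rho}{1+2\rho},\qquad\lambda=K-1+2r,\qquad z(x)=\cos\Big\{\frac{\pi(1-2x)}{1+2\rho}\Big\}.$$
The function $z$ increases on $[-\rho,\frac12]$. The *horizon* is $K^*=K^*(\Delta)$, where
$$K^*(b)=1+\frac{4rJ(b)}{1-2J(b)},\qquad J(b)=\int_b^{1/2}\Big\{\frac{z(x)-z(b)}{z(x)-z(0)}\Big\}^{1/2}\mathrm dx.\tag{6}$$
For $0<b\le\xi\le\frac12$, set
$$g_{b,\xi}(x)=\frac{z(\xi)-z(x)}{[\{z(x)-z(0)\}\{z(x)-z(b)\}]^{1/2}},$$
and consider the equation
$$\lambda\int_b^{1/2}g_{b,\xi}(x)\,\mathrm dx=\frac{1-K}2.\tag{7}$$
For $b<\frac12$, its left-hand side increases strictly in $\xi$, from $-\lambda J(b)$ at $\xi=b$ to a positive value at $\xi=\frac12$. Hence it has a solution $\xi\in[b,\frac12)$, which is then unique, exactly when $K\le K^*(b)$. The solution is $\xi=b$ exactly when $K=K^*(b)$.

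For $K\le K^*$, take the solution for $b=\Delta$ and define
$$\alpha=\lambda\int_\Delta^{\xi}g_{\Delta,\xi}(x)\,\mathrm dx.\tag{8}$$
Then $\alpha>0$ for $K<K^*$, and $\alpha=0$ for $K=K^*$.

*Theorem 1.* Suppose that $np=O(1)$ and that condition (4) holds.

(i) If $K<K^*$, then
$$\sup_{\mathcal S}E|\tilde\theta_p/\theta_p-1|\le n^{-\alpha+o(1)}.$$

Suppose next that either $K\le K^*$ and $s>\alpha$, or $K>K^*$ and $s=0$. Then the following statements hold, even if $F_2$ is known.

(ii) Every additive estimator fails to have exponent $s$ under some fixed distribution in $\mathcal F$. This distribution can be chosen with $X>0$ and so that conditions (1) and (2) hold.

(iii) No estimator has exponent $s$ uniformly over $\mathcal S$.

*Remark 1.* Part (ii) does not ask for uniformity, so the cost of additivity is present in the usual asymptotics with a fixed distribution. By part (iii), there is no further cost in the exponent once a guarantee is required for all portfolios.

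*Remark 2.* For $K<K^*$ and $0<s<\alpha$, the interval $\tilde\theta_p(1\pm n^{-s})$ covers $\theta_p$ with probability tending to 1, uniformly over $\mathcal S$. We do not derive a limit distribution. Nor do we determine the factor $n^{o(1)}$ or decide consistency at $K=K^*$.

### 2.2. Index unrestricted

We now drop condition (4) and all prior knowledge of the constants.

*Theorem 2.* Suppose that $np=O(1)$. The following statements are equivalent.

(i) Some additive estimator is consistent under every distribution that satisfies conditions (a) and (b) for some $c$, $\rho$, $M$ and $\gamma\in(0,\frac12)$.

(ii) Some additive estimator is consistent under every distribution with $X>0$ that satisfies conditions (1) and (2) for some $\gamma\in(0,\frac12)$.

(iii) $\log(1/p)/\log(n)\to1$.

If $(0,\frac12)$ is replaced by $(0,\gamma_0)$ with $\frac12<\gamma_0\le1$, then statement (ii) is false for every $p=O(1/n)$.

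For $p=1/n$, statement (i) holds with the estimator
$$\sum_{l=1}^m(-1)^{l-1}\binom ml\hat\theta_{m^{2l}/n},\qquad m=\lceil\log^{1/2}(n)\rceil,\tag{9}$$
which is defined for all large $n$.

### 2.3. Split-proof and merger-proof estimators

We return to the setting of Section 2.1. Let $k=4\lceil n^{2r}/4\rceil$, $\Lambda=\log_2\{k/(np)\}$ and $A_l=\hat\theta_{k/(2^ln)}$ for $l=0,1,2$. Put $t_+=2^{\gamma_+}$ and
$$\ell_t=t^\Lambda A_0+\Lambda t^{\Lambda-1}(A_1-tA_0).$$
Define
$$T_{\rm sp}=\max_{1\le t\le2}\ell_t,\qquad T_{\rm mp}=\min_{1\le t\le t_+}\{\ell_t+\Lambda^2t_+^\Lambda(A_2-2tA_1+t^2A_0)\}.$$
As a maximum of linear forms, $T_{\rm sp}$ is split-proof. As a minimum, $T_{\rm mp}$ is merger-proof.

*Theorem 3.* Suppose that $np=O(1)$ and that condition (4) holds. Put $\beta=r-\lambda\Delta$.

(i) Uniformly over $\mathcal F$, $T_{\rm sp}$ has every exponent $s\in[0,r)$. No estimator has an exponent $s>r$ uniformly over $\mathcal F$.

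(ii) If $\beta>0$, then $T_{\rm mp}$ has every exponent $s\in[0,\beta)$ uniformly over $\mathcal F$. Whatever the sign of $\beta$, no merger-proof estimator has an exponent $s\ge0$ with $s>\beta$ uniformly over $\mathcal F$.

(iii) If $K\le K^*$, then $\alpha<\beta<r$.

The exponent $r$ is the one familiar from tail index estimation (Hall and Welsh, 1984). The condition $\beta>0$ is equivalent to $K<1+r(1-2\Delta)/\Delta$.

## 3. Examples

We first show that the lack of additivity can be a first-order effect. Let $\hat\theta_p=d_n^{\hat\gamma}\hat\theta_{k/n}$ be the estimator of Cai *et al.* (2015). Here $k\to\infty$, $k/n\to0$, $d_n=k/(np)$, and $\hat\gamma$ is the Hill estimator with the same $k$. Take two firms with losses
$$X=(p/V)^{\gamma},\qquad X'=(p/V)^{\gamma+\delta},\qquad0<\gamma<\gamma+\delta<\tfrac12.$$
Both are exactly Pareto distributed, and only their sizes depend on $n$.

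Since $X+X'=X\{1+(p/V)^\delta\}$, the Hill estimators for $X+X'$ and for $X$ differ by at most $k^{-1}\sum_{i\le k}(p/V_{i,n})^\delta$. By lemma 1 below this is $O_P(d_n^{-\delta})$, and so is $\hat\theta_{k/n}(X')/\hat\theta_{k/n}(X)$. Therefore
$$\frac{\hat\theta_p(X+X')}{\hat\theta_p(X)}\xrightarrow{\mathrm P}1,\qquad\text{although}\qquad\frac{\theta_p(X+X')}{\theta_p(X)}=1+\frac{1-\gamma}{1-\gamma-\delta}>2.$$

Next we illustrate the constants. The Hill estimates for the daily losses of the three banks in Cai *et al.* (2015) range from 0.378 to 0.465, so we take $\Delta=0.1$. For $\rho=\frac12$ we have $z(x)=\sin(\pi x)$ and obtain Table 1, whose last row is found by quadrature.

**Table 1.** Optimal exponents and horizons over $\mathcal F$ for $\Delta=0.1$ and $\rho=\frac12$

| Requirement | Exponent at $p=1/n$ | Horizon for $K$ |
|---|---|---|
| None, or split-proof | 0.25 | none |
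| Merger-proof | 0.20 | 3 |
| Additive | about 0.06 | about 1.7 |

Even a modest spread of indices makes exact additivity expensive. The assumption of a common index, under which Padoan *et al.* (2023) obtained the usual extreme value rate with an additive estimator, therefore matters for the rate itself.

## Appendix A: Proofs

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. Write $V_i=1-F_2(Y_i)$ and $v_n=n^{2r-1}$. Then
$$\omega(u)=n^{-r}\{(u/v_n)^\rho+(u/v_n)^{-1/2}\}.\tag{10}$$
In particular $\omega(u)\le2u^\rho$ for $u\ge v_n$, and $\omega(u)\le2(nu)^{-1/2}$ for $u\le v_n$. Under condition (4), $p/v_n=n^{-\lambda+o(1)}$.

### A.1. Proof of proposition 1

By condition (2), $t^{-\gamma}U_1(t)$ converges to some $c_1\in(0,\infty)$, with error $O(t^{-\rho})$. Put $U=1-F_1(X)$ and $X^+=\max(X,0)$. Since $X=U_1(1/U)$ almost surely,
$$|X^+-c_1U^{-\gamma}|\le CU^{\rho-\gamma}.$$

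Let $\eta$ be distributed as $U/u$ given $V\le u$, with distribution function $R_u$. We have $R_u(x)\le x$, so $E\eta^{-a}\le1/(1-a)$ for $0\le a<1$. This gives condition (b) for $X^+$. By condition (1), as $u\downarrow0$,
$$E\eta^{-\gamma}=\gamma\int_0^\infty R_u(x)x^{-\gamma-1}\,\mathrm dx=c_2+O(u^{|\tau|}),$$
where $c_2$ is the same expression with $R(x,1)$ in place of $R_u(x)$.

Taking $x=t$ in condition (1) gives $1-R(x,1)=O(x^\tau)$. Hence $c_2>0$. Because $R_u(x)=1$ for $x\ge1/u$, it also follows that $1-R_u(x)\le Cx^\tau$ for all $x\ge1$ and small $u$. Thus $E\eta^{\rho-\gamma}$ is bounded, and condition (a) holds for $X^+$ and small $u$, with $c=c_1c_2$.

For $X^-=X-X^+$, the same tail bound gives $P(X<0|V\le u)=O(u^{|\tau|})$. By Hölder's inequality,
$$E(|X^-|\,|\,V\le u)=O(u^{-\gamma+(1-\gamma)|\tau|}),\qquad E(|X^-|^2\,|\,V\le u)=O(u^{-2\gamma}).$$
Finally $EX^2<\infty$, so the remaining values of $u$ are covered by enlarging $M$. □

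### A.2. Proof of proposition 2

*Lemma 1.* Under conditions (a) and (b), for $u=j/n$ with $1\le j<n$,
$$E|\hat\theta_u-cu^{-\gamma}|\le Ccu^{-\gamma}\omega(u),$$
where $C$ depends only on $M$ and $\rho$.

*Proof.* Put $\eta=V_{j+1,n}/u$. Given $\eta$, $\hat\theta_u$ is distributed as the mean of $j$ independent copies of $X$ conditioned on $V\le u\eta$. Hence
$$E|\hat\theta_u/(cu^{-\gamma})-1|\le Mj^{-1/2}E\eta^{-\gamma}+Mu^\rho E\eta^{\rho-\gamma}+E|\eta^{-\gamma}-1|.$$
The moments of the beta distribution give $E\eta^{-1}=1$, $E\eta\le1+1/j$ and $E\eta^m\le(m+1)!$ for $m\in\mathbb N$. These bound the first two terms. By the Cauchy–Schwarz inequality, the third is at most
$$E(|\eta-1|/\eta)\le[E\{(\eta-1)^2/\eta\}]^{1/2}=(E\eta-1)^{1/2}\le j^{-1/2}.\qquad\square$$

Take a distribution in $\mathcal F$ and put $x=\gamma-\gamma_-$. Since $\{j/(np)\}^{\gamma_-}(j/n)^{-\gamma}=p^{-\gamma}(np/j)^x$ and $(np/j)^x\le C$, lemma 1 yields
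$$E|\tilde\theta_p-cp^{-\gamma}|\le Ccp^{-\gamma}\varepsilon_n.$$
By condition (a), $|\theta_p-cp^{-\gamma}|\le Mp^\rho cp^{-\gamma}$ and $cp^{-\gamma}\le2\theta_p$. Therefore $E|\tilde\theta_p-\theta_p|\le C(\varepsilon_n+p^\rho)\theta_p$. Both $\tilde\theta_p$ and $\theta_p$ are additive, so this inequality passes to sums. □

We now outline the proof of theorem 1. The ratio of an additive estimator to its target, evaluated at the loss $V^{-\gamma_--\zeta}$, is an entire function $\psi$ of $\zeta$. Accuracy requires $\psi\approx1$ on $[0,\Delta]$. Sampling noise bounds $\psi$ on the line $\mathrm{Re}\,\zeta=\frac12$, and the remainder in condition (a) bounds it on $\mathrm{Re}\,\zeta=-\rho$. The first bound forces $\psi$ to fall from 1 to 0 between $\Delta$ and $\frac12$. The question is whether $\psi'$ can be large enough for this, and it is decided by an extremal function.

Define
$$S=\{\zeta:-\rho<\mathrm{Re}\,\zeta<\tfrac12\},\qquad h(\zeta)=r-\lambda\,\mathrm{Re}\,\zeta,$$
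so that $h(\frac12)=(1-K)/2$ and $h(-\rho)=K\rho$. With $\kappa=\pi/(1+2\rho)$ and $t\in(-\rho,\frac12)$, put
$$B_t(\zeta)=\frac{\sin\{\kappa(\zeta-t)\}}{\sin\{\kappa(1-t-\zeta)\}}.$$
This function is analytic and bounded on $\bar S$, has modulus 1 on $\partial S$, and has one zero, which is simple, at $t$. Thus $|B_t|\le1$, and $-\log|B_t|$ is the Green function of $S$ with pole $t$. Also $B_t>0$ on $(t,\frac12]$.

*Lemma 2.* Let $0<b\le\xi<\frac12$ satisfy equation (7). There is a continuous function $W$ on $\bar S$, harmonic in $S\setminus[0,b]$, with the following properties.

(i) $W=0$ on $[0,b]$, $W=h$ on $\partial S$, and $W-h\to0$ as $|\mathrm{Im}\,\zeta|\to\infty$.

(ii) $W(x)=\lambda\int_b^xg_{b,\xi}$ for $b\le x\le\frac12$.

(iii) $W=h+\int\log|B_t|\,\nu(\mathrm dt)$ for a finite positive measure $\nu\ne0$ on $[0,b]$.

### A.3. Proof of lemma 2

The function $z$ maps $S$ conformally onto the plane cut along $(-\infty,-1]$ and $[1,\infty)$. It preserves the sign of the imaginary part, is real on $\partial S$, and tends to infinity as $|\mathrm{Im}\,\zeta|\to\infty$.

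Continue $g=g_{b,\xi}$ to $\bar S\setminus[0,b]$, using the square root that is asymptotic to $z(\zeta)$. Then $g$ is real on $\partial S$ and tends to $-1$ as $|\mathrm{Im}\,\zeta|\to\infty$. Its limits at $t\in(0,b)$ from above and from below are $-\mathrm if(t)$ and $\mathrm if(t)$, where
$$f(t)=\frac{z(\xi)-z(t)}{[\{z(t)-z(0)\}\{z(b)-z(t)\}]^{1/2}}>0.$$
Near $0$ and $b$, $|g|$ grows at most like the inverse square root of the distance. Hence
$$W(\zeta)=\lambda\,\mathrm{Re}\int_b^\zeta g$$
is single valued, harmonic off $[0,b]$, and extends continuously by 0 to $[0,b]$. Property (ii) is immediate.

Since $g$ is real on $\partial S$, $W$ is constant on each boundary line. On the right-hand line it equals $h$, by equation (7). Integrating $g+1$ horizontally from that line shows that $W-h\to0$ as $|\mathrm{Im}\,\zeta|\to\infty$. This also identifies the constant on the left-hand line, which proves property (i).

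The normal derivative of $W$ pointing away from $(0,b)$ is $\lambda f$ on both sides. By Green's formula, the distributional Laplacian of $W$ is $2\pi\nu$, where $\nu(\mathrm dt)=\pi^{-1}\lambda f(t)\,\mathrm dt$. The end points carry no mass, by the growth bound on $g$. So $h-W$ is superharmonic in $S$ and vanishes on the boundary and at infinity. The Riesz decomposition theorem gives property (iii). □

For $b=\Delta$, the maximum of $W$ over $[\Delta,\frac12]$ is $W(\xi)=\alpha$. By property (iii),
$$\alpha<h(\xi)\le h(\Delta)=\beta<r.\tag{11}$$

### A.4. Proof of theorem 1, part (i)

Since $p^\rho=O(n^{-r})$, it suffices by proposition 2 to find $w$ with $L(w)\le n^{-\alpha+o(1)}$.

Take $W$ and $\nu$ from lemma 2 with $b=\Delta$. For each $n$ choose finitely many points $t_l\in[0,\Delta]$ such that $\nu_n=\log(n)^{-1}\sum_l\delta_{t_l}$ converges weakly to $\nu$. Put
$$H_n(\zeta)=n^r(p/v_n)^\zeta\exp(\zeta^2)\prod_lB_{t_l}(\zeta).$$
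Uniformly for $x\in[0,\frac12]$,
$$\frac{\log|H_n(x)|}{\log(n)}=h(x)+\int\log|B_t(x)|\,\nu_n(\mathrm dt)+o(1).$$
Hence $H_n>0$ on $(\Delta,\frac12)$, and $H_n=n^{W+o(1)}$ locally uniformly there.

For $x\in[0,\Delta]$, bound the integrand above by the continuous kernel $\max\{\log|B_t(x)|,-a\}$. Its $\nu_n$-integral converges uniformly in $x$ to its $\nu$-integral. As $a\to\infty$ the latter decreases to $W-h=-h$, uniformly by Dini's theorem. Thus
$$\max_{[0,\Delta]}|H_n|\le n^{o(1)}.\tag{12}$$

Next we write $H_n$ as a combination of powers. Let
$$\phi_n(u)=\frac1{2\pi\mathrm i}\int H_n(\zeta)(u/p)^\zeta\,\mathrm d\zeta,\qquad u>0,$$
where the integral is taken upwards along a vertical line in $\bar S$. It is real and does not depend on the line. The two boundary lines give
$$|\phi_n(u)|\le C\min\{(nu)^{1/2},u^{-\rho}\}\le C/\omega(u).\tag{13}$$
By Mellin inversion, $H_n(x)=\int_0^\infty(p/u)^x\phi_n(u)\,\mathrm du/u$ for $0\le x<\frac12$.

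Let $\bar H_n(x)$ be this integral restricted to $D_n=[u_n,\frac12]$, where $u_n=\max(1/n,3p)=O(1/n)$. Put $x_n=\frac12-1/\log(n)$. By inequality (13), for $0\le x\le x_n$,
$$|H_n(x)-\bar H_n(x)|\le C\frac{(p/u_n)^x(nu_n)^{1/2}}{1/2-x}+C\le C\log(n).\tag{14}$$
On $D_n$ we have $1\le\log(u/p)\le C\log(n)$. Therefore
$$\Big|\int_{x_n}^\infty\bar H_n\Big|\le C\int_{D_n}(p/u)^{x_n}(nu)^{1/2}\frac{\mathrm du}u\le C\log(n).$$
Since $H_n$ is positive on $(\Delta,\frac12)$ and $W(\xi)=\alpha>0$ at the interior point $\xi$, it follows that
$$\Omega_n:=\int_\Delta^\infty\bar H_n\ge n^{\alpha-o(1)}.$$

Now define
$$\psi(x)=\frac1{\Omega_n}\int_x^\infty\bar H_n=\int_{D_n}(p/u)^x\mu(\mathrm du),\qquad\mu(\mathrm du)=\frac{\phi_n(u)I(u\in D_n)\,\mathrm du}{\Omega_n\,u\log(u/p)}.$$
Then $\psi(\Delta)=1$, and inequalities (12)–(14) give
$$\max_{[0,\Delta]}|\psi-1|+\int\omega\,\mathrm d|\mu|\le n^{-\alpha+o(1)}.$$

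Finally let $w_j=\mu([j/n,(j+1)/n))$. For $u$ in this cell and $x\in[0,\Delta]$, we have $\omega(j/n)\le2\omega(u)$ and
$$|(p/u)^x-(np/j)^x|\le C/j\le C\omega(u).$$
Hence $L(w)\le n^{-\alpha+o(1)}$. □

Both lower bounds in theorem 1 rest on the next lemma. 'Almost every' refers to length.

*Lemma 3.* Let $s\ge0$. Suppose that, along a subsequence of $n$, there are entire functions $\psi_n$ such that

(i) $|\psi_n(\zeta)|\le n^C(1+|\zeta|)$ on $\bar S$;

(ii) $\limsup\log|\psi_n(\zeta)|/\log(n)\le h(\zeta)-s$ for almost every $\zeta\in\partial S$;

(iii) $n^s\{\psi_n(x)-1\}\to0$ for almost every $x\in[0,\Delta]$.

Then $K\le K^*$ and $s\le\alpha$.

### A.5. Proof of lemma 3

We use the following fact (Ransford (1995), theorem 3.4.3). If subharmonic functions $\chi_n$ are locally uniformly bounded above, then the upper semicontinuous regularization of $\limsup\chi_n$ is subharmonic or identically $-\infty$. Moreover, if $\limsup\chi_n\le\varphi$ with $\varphi$ continuous, then $\chi_n\le\varphi+o(1)$ locally uniformly.

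For analytic $f_n$, let $[f]$ denote this regularization for $\chi_n=\log|f_n|/\log(n)$. The second assertion and Cauchy's estimate on small discs give $[f']\le[f]$.

The functions $\psi_n/(2-\zeta)$ are bounded by $Cn^C$ on $\bar S$. Their log-moduli are therefore at most the Poisson integrals of their boundary values. Fatou's lemma and assumption (ii) give
$$[\psi]\le h-s\quad\text{in }S.\tag{15}$$

Apply the same argument to $(\psi_n-1)/(2-\zeta)$ in $S\setminus[0,\Delta]$, whose harmonic measure is absolutely continuous with respect to length. Let $\varpi$ be the harmonic measure of $[0,\Delta]$, extended continuously by 1 to that interval. We obtain
$$\limsup\log|\psi_n-1|/\log(n)\le-s+C(1-\varpi)$$
off the interval. The sub-mean-value inequality on small circles and Fatou's lemma extend this bound to the interval itself. Hence $[\psi-1]\le-s$ on $[0,\Delta]$. In summary,
$$[\psi']\le h-s\ \text{ in }S,\qquad[\psi']\le-s\ \text{ on }[0,\Delta].$$

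If $K\le K^*$, take $W$ from lemma 2 with $b=\Delta$. If $K>K^*$, note that $K^*(b)$ is continuous and tends to infinity as $b\downarrow0$. In that case choose $b<\Delta$ with $K^*(b)=K$, and take $W$ from lemma 2 with $\xi=b$. In both cases the maximum principle in $S\setminus[0,b]$ yields $[\psi']\le W-s$ in $S$.

Suppose that $\max_{[\Delta,1/2]}W<s$. Choose $x_1<\Delta$ at which assumption (iii) holds, so close to $\Delta$ that $W<s$ on $[x_1,\frac12]$. Since $h(\frac12)=W(\frac12)<s$, there is an $x_2\in(\Delta,\frac12)$ with $h(x_2)<s$. Then $\psi_n(x_1)\to1$, whereas $\psi_n(x_2)\to0$ by inequality (15). But $\psi_n'\to0$ uniformly on $[x_1,x_2]$, which is a contradiction.

Hence $s\le\max_{[\Delta,1/2]}W$. If $K>K^*$, this maximum is negative because $g_{b,b}<0$, which is impossible. So $K\le K^*$, and the maximum equals $\alpha$. □

### A.6. Proof of theorem 1, part (ii)

Fix any continuous $F_2$. We use losses of three kinds:
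$$V^{-\gamma},\qquad V^{-\gamma}(1+\epsilon/2),\qquad V^{-\gamma}\{1+\mathrm{Re}(aV^{-\zeta})\}.\tag{16}$$
Here $\epsilon$ is a random sign independent of $Y$, and $\mathrm{Re}\,\zeta=-\rho$. The number $a\in\mathbb C$ satisfies $|a|\le\frac12$ and $|a(\gamma+\zeta)|<\gamma$. For $\gamma\in[\gamma_-,\gamma_+]$, direct integration shows that all three belong to $\mathcal F$, with $c=1/(1-\gamma)$.

They also satisfy conditions (1) and (2), for every $\gamma\in(0,1)$. The first and third are decreasing functions of $V$, so $R(x,y)=x\wedge y$ and we may take $A(t)=t^{-\rho}$. The second has an exact Pareto tail and, with $G=(1+\epsilon/2)^{1/\gamma}$, tail copula $R(x,y)=E\min(xG/EG,y)$. In each case the left-hand side of condition (1) vanishes for large $t$.

Suppose that $T=\sum_ic_iX_i$ has exponent $s$ under all these losses with $\gamma\in[\gamma_-,\gamma_+]$. By inequality (11) we may assume that $s\le r$. Put
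$$a_i=c_i(p/V_i)^{\gamma_-},\qquad\psi_n(\zeta)=(1-\gamma_--\zeta)\sum_ia_i(p/V_i)^\zeta.$$

For $X=V^{-\gamma_--x}$ we have $T/\theta_p=\psi_n(x)$. Hence
$$n^s\{\psi_n(x)-1\}\xrightarrow{\mathrm P}0\quad\text{for each }x\in[0,\Delta].\tag{17}$$

The losses $V^{-\gamma_-}(1\pm\epsilon/2)$ have the same joint distribution with $Y$. Subtracting the two estimates gives $\sum_ia_i\epsilon_i=o_P(n^{-s})$. By the Paley–Zygmund inequality, given $Y_1,\dots,Y_n$, the event $|\sum_ia_i\epsilon_i|\ge\frac12(\sum_ia_i^2)^{1/2}$ has probability at least $3/16$. Therefore
$$\Big(\sum_ia_i^2\Big)^{1/2}=o_P(n^{-s}).\tag{18}$$
With probability tending to 1, we thus have $\sum_ia_i^2\le n^{-2s}$ and also $\sum_iV_i^{-1}\le n\log^2(n)$. On this event assumption (i) of lemma 3 holds. Moreover, by the Cauchy–Schwarz inequality,
$$|\psi_n(\zeta)|\le(1+|\zeta|)n^{-s}(np)^{1/2}\log(n)\quad\text{for }\mathrm{Re}\,\zeta=\tfrac12.\tag{19}$$

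Now let $\mathrm{Re}\,\zeta=-\rho$. Subtract the estimates for the first and third losses in expression (16), with $\gamma=\gamma_-$ and with $a\ne0$ first real and then imaginary. This gives
$$\sum_ia_iV_i^{-\zeta}=O(p^\rho)+o_P(n^{-s})=o_P(n^{-s}),$$
because $s\le r<\rho$. Hence
$$n^sp^\rho\psi_n(\zeta)\xrightarrow{\mathrm P}0\quad\text{for each }\zeta\text{ with }\mathrm{Re}\,\zeta=-\rho.\tag{20}$$

Define all the $\psi_n$ from one infinite sequence $Y_1,Y_2,\dots$. By Fubini's theorem, the convergences (17) and (20) hold in measure on the product of the probability space with a finite measure equivalent to length. Along a subsequence they therefore hold almost surely, for almost every $x$ and $\zeta$. Along a further subsequence, the event used for inequality (19) occurs eventually, almost surely.

Fix an outcome with these properties. Since $(np)^{1/2}=n^{h(1/2)+o(1)}$ and $p^{-\rho}=n^{h(-\rho)+o(1)}$, lemma 3 applies. Its conclusion contradicts the assumption on $K$ and $s$. □

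### A.7. Proof of theorem 1, part (iii)

Let $Z$ be independent of $Y$, with $\log(Z)\sim N(-\frac12,1)$. For a positive function $m$ on $(0,1]$, put
$$X[m]=m(V)(p/V)^{\gamma_-}Z.$$
Write $q_v(\zeta)=(1-\gamma_--\zeta)(p/v)^\zeta$. Since $EZ=1$ and $\frac94EZ^2<9$, the loss $X[m]$ belongs to $\mathcal F$ in the following two cases, for any $a>0$:
$$m(v)=aq_v(x)\ \text{ for some }x\in[0,\Delta];\qquad|m(v)/a-1|\le v^\rho/2\ \text{ for all }v.\tag{21}$$
In the first case $\theta_p=a$.

*Lemma 4.* Let $m_0,m_1\ge\frac12$ be functions, depending on $n$, such that
$$|m_1(v)-m_0(v)|\le C\omega(v)I(v\le v_n)/\log(n)\quad\text{for }v\ge n^{-2}.$$
Then the total variation distance between the samples from $(X[m_0],Y)$ and $(X[m_1],Y)$ tends to 0.

*Proof.* Given $Y_1,\dots,Y_n$, the log-losses are independent normal variables with variance 1. So the squared conditional distance is at most $\sum_i\log^2\{m_1(V_i)/m_0(V_i)\}$. With probability tending to 1, all $V_i\ge n^{-2}$. On this event the sum has expectation at most
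$$\frac{Cn}{\log^2(n)}\int_{n^{-2}}^{v_n}\frac{\mathrm dv}{nv}\to0.\qquad\square$$

Define a seminorm on $C[0,\Delta]$ by
$$N(f)=\inf\Big\{\max_{[0,\Delta]}\Big|f-\sum_l\mu_lq_{u_l}\Big|+\frac1{\log(n)}\sum_l|\mu_l|\,\omega(u_l)\Big\},$$
where the infimum is over finite families of real $\mu_l$ and $u_l\in(0,1]$. Put $\delta_n=N(1)$. We claim that
$$\liminf n^s\delta_n>0.\tag{22}$$

Otherwise, along a subsequence, there are $\psi_n=\sum_l\mu_lq_{u_l}$ with
$$\max_{[0,\Delta]}|\psi_n-1|=o(n^{-s}),\qquad\sum_l|\mu_l|\omega(u_l)\le n^{-s}\log(n).$$
We have $(p/u)^{1/2}\le(np)^{1/2}\omega(u)$ and $(p/u)^{-\rho}\le p^{-\rho}\omega(u)$, and the intermediate powers are bounded by the sum of these two. Thus lemma 3 applies and contradicts the assumption on $K$ and $s$. This proves inequality (22).

By the Hahn–Banach theorem, some linear functional dominated by $N$ takes the value $\delta_n$ at the function 1. Since $N(f)\le\max|f|$, it is a signed measure $\sigma$ with total variation at most 1 and total mass $\delta_n$. The function $\Sigma(v)=\int q_v\,\mathrm d\sigma$ satisfies $|\Sigma(v)|\le N(q_v)\le\omega(v)/\log(n)$.

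Move the mass of $\sigma$ to a sufficiently fine finite grid. This preserves the total mass and does not increase the total variation. By uniform continuity, we still have $|\Sigma(v)|\le2\omega(v)/\log(n)$ on $[n^{-2},1]$. With $\sigma=\sigma^+-\sigma^-$, put
$$m_0(v)=1+\int q_v\,\mathrm d\sigma^-,\qquad m_1(v)=\{1-\Sigma(v)I(v>v_n)\}+\int q_v\,\mathrm d\sigma^+.$$

For $v>v_n$ we have $|\Sigma(v)|\le4v^\rho/\log(n)$. By expression (21), both $X[m_0]$ and $X[m_1]$ therefore belong to $\mathcal S$ for large $n$. Since $p\le v_n$, their MESs lie in $[1,3]$ and differ by exactly $\delta_n$. Also $m_1-m_0=\Sigma\,I(v\le v_n)$, so lemma 4 applies.

By inequality (22), an estimator with exponent $s$ uniformly over $\mathcal S$ would distinguish the two samples with probability tending to 1. This contradicts lemma 4. □

### A.8. Proof of theorem 2

Statement (i) implies statement (ii) by proposition 1.

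Assume statement (iii). For $m\ge5$, let $\mathcal F_m$ be the class $\mathcal F$ with $\gamma_-=\rho=1/m$, $\gamma_+=\frac12-1/m$ and $M=m$. These classes increase to the class in statement (i). Each has horizon $K^*>1$. By theorem 1, there are $n_5<n_6<\dots$ such that estimator (5) for $\mathcal F_m$ has mean relative error at most $1/m$ on $\mathcal F_m$ whenever $n\ge n_m$. Using that estimator for $n_m\le n<n_{m+1}$ proves statement (i).

For the converse, let $0<\gamma<\gamma+\delta<1$. Suppose that an additive $T$ is consistent under $V^{-\gamma}(1+\epsilon/2)$, and put $a_i=c_i(p/V_i)^\gamma$. As in equation (18), $\sum_ia_i^2=o_P(1)$. Under the loss $V^{-\gamma-\delta}$ we then have
$$|T/\theta_p|\le\Big(\sum_ia_i^2\Big)^{1/2}p^\delta\Big(\sum_iV_i^{-2\delta}\Big)^{1/2}=\begin{cases}o_P(p^\delta n^{1/2}),&\delta<\frac12,\\ o_P\{(np)^\delta\},&\delta>\frac12.\end{cases}$$
Both losses satisfy conditions (1) and (2), as shown in Appendix A.6.

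If statement (iii) fails, then $p\le n^{-K'}$ along a subsequence, for some $K'>1$. Choose $\gamma$ and $\delta$ with $\gamma+\delta<\frac12$ and $K'\delta>\frac12$. Then $T/\theta_p\to0$ in probability along that subsequence, so statement (ii) fails. If $\gamma_0>\frac12$, we can instead choose $\delta>\frac12$ with $\gamma+\delta<\gamma_0$. Then $T/\theta_p\to0$ in probability for every $p=O(1/n)$.

Finally, let $T$ be estimator (9). By lemma 1 and the binomial theorem,
$$E\Big|\frac T{cn^\gamma}-1\Big|\le(1-m^{-2\gamma})^m+C\{(1+m^{-1-2\gamma})^m-1\}+C2^m\Big(\frac{m^{2m}}n\Big)^\rho.$$
The three terms tend to 0 because $\gamma<\frac12$, $\gamma>0$ and $m^{2m}=n^{o(1)}$ respectively. □

### A.9. Proof of theorem 3

Put $t_0=2^\gamma$ and $a_0=c(k/n)^{-\gamma}$, so that $cp^{-\gamma}=a_0t_0^\Lambda$. By lemma 1, uniformly over $\mathcal F$,
$$A_l=a_0\{t_0^l+O_P(n^{-r})\},\qquad l=0,1,2.$$

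With probability tending to 1, $A_0>0$ and $A_1/A_0\in[1,2]$. The convexity of $t^\Lambda$ then gives $T_{\rm sp}=A_0(A_1/A_0)^\Lambda$. Its relative error is $O_P\{n^{-r}\log(n)\}$.

In the definition of $T_{\rm mp}$, replace $A_l$ by $a_0t_0^l$. The expression to be minimized becomes
$$a_0\{t^\Lambda+\Lambda t^{\Lambda-1}(t_0-t)+\Lambda^2t_+^\Lambda(t_0-t)^2\}.$$
By Taylor's theorem this is at least $a_0t_0^\Lambda$, with equality at $t=t_0$. The replacement changes the expression by $O_P(a_0\Lambda^2t_+^\Lambda n^{-r})$, uniformly in $t$. Since $(t_+/t_0)^\Lambda\le\{k/(np)\}^\Delta$, the relative error of $T_{\rm mp}$ is $O_P(n^{-\beta+o(1)})$.

For the lower bound in part (i), take $m_0=1$ and $m_1=1+aI(v\le v_n)$, with $a=n^{-r}/\log(n)$. By expressions (10) and (21), both losses belong to $\mathcal F$ for large $n$, and lemma 4 applies. Their MESs have ratio $1+a$, which excludes every exponent $s>r$.

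For the lower bound in part (ii), put
$$a=\frac{n^{-r}(v_n/p)^\Delta}{\log(n)}=n^{-\beta+o(1)},\qquad m'(v)=aq_v(\Delta),\qquad m''(v)=1-m'(v)I(v>v_n).$$
By equation (10), $m'\le\omega/\log(n)$. Hence $X[1]$, $X[m']$ and $X[m'']$ belong to $\mathcal F$ for large $n$. Their MESs are $\vartheta$, $a$ and $\vartheta$, where $\vartheta=1/(1-\gamma_-)$.

Suppose that a merger-proof $T$ has exponent $s$ uniformly over $\mathcal F$. Then
$$T(X[m'+m''])\ge T(X[m'])+T(X[m''])=(\vartheta+a)\{1+o_P(n^{-s})\}.$$
However, $m'+m''=1+m'I(v\le v_n)$. Comparing with $X[1]$ through lemma 4 gives
$$T(X[m'+m''])=\vartheta\{1+o_P(n^{-s})\}.$$
Thus $a=o(n^{-s})$, and so $s\le\beta$.

Part (iii) is inequality (11). □
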